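# Structural Risk Minimization over Arbitrary Hierarchies: The Price of Looking at the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extensions of structural risk minimisation to data-dependent hierarchies require the dependence on the data to be smooth or stable. This paper asks what it costs to drop every such condition, and shows that the cost is paid in unlabelled examples. Let the hierarchy be an arbitrary function of the $m$ training inputs. Given $m$ further unlabelled inputs, a learner can attain the error bound that is optimal for a fixed class, with the VC dimension and the training error measured on the labelled sample alone. The bound has no extra logarithmic factors and has coefficient one on the training error. In particular, every luckiness function yields a bound, whether or not it is probably smooth.

The unlabelled inputs are necessary. Consider the event that the sample is fitted in a class of given dimension $d$ and yet the learner's error exceeds $\epsilon$. With $u\le m$ unlabelled inputs its minimax probability is $\exp(-\Theta(\epsilon u+\ln \epsilon m))$, whereas for a fixed class it is exponentially small in $\epsilon m$. With no unlabelled inputs it is $\Theta((d+1)/(\epsilon m))$.

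**Keywords:** Structural Risk Minimisation, Luckiness, Unlabelled Data, Vapnik-Chervonenkis Dimension, Leave-One-Out Error, Secret Sharing.

## 1 Introduction

Structural risk minimisation (SRM) arranges hypotheses in classes of increasing VC dimension, and bounds the generalization error in terms of the training error and the dimension of the class used. In practice the classes are often built after the training inputs have been seen. One extracts principal components, constructs a neighbourhood graph or fits a kernel, and then looks for a simple classifier in the resulting representation. The classical bounds do not cover this.

Shawe-Taylor, Bartlett, Williamson and Anthony [22] allowed the sample to order the hypotheses through a *luckiness function*. Their bound requires this function to be *probably smooth*, meaning roughly that luck on the sample limits the number of equally lucky dichotomies of a double sample. Later treatments impose other conditions linking the classes built from different samples: smallness on a double sample [5, 13], stability [8], or differential privacy [7]. Partial concept classes [3] admit optimal rates [2, 23], but they describe luck that is inherited by every subsample. Pour and Ben-David [21] group classes by their behaviour on the sample, at the cost of a growth parameter for the collection.

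Some condition is unavoidable if the learner must output the lucky hypothesis itself. Suppose, however, that it may output any classifier, and that nothing is assumed about how the hierarchy depends on the inputs. *What does the learner need in order to earn the bound that it would have had if the hierarchy had been fixed in advance?* We show that it needs a number of unlabelled examples proportional to the number of labelled ones, and that this is all it needs.

Section 2 gives the definitions and treats the simple case of a known input distribution. Section 3 develops the main tool, a way of combining prediction rules which are defined on different subsamples. In Section 4 we prove that with $m$ labelled and $u\le m$ unlabelled examples a learner can guarantee, with confidence $1-\delta$, an error of at most

$$\frac km+O\left(\sqrt{\frac km\,D}+D\right),\qquad D=\frac dm+\frac{\ln(2/\delta)}{u},$$

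whenever the class of dimension $d$ built from the training inputs contains a dichotomy with $k$ errors. For $u=m$ this is the optimal rate for a single fixed class, which was only recently attained by Mathiasen, Qian and Zhivotovskiy [19]. Their leave-one-out theorem is an ingredient of our proof.

In Section 5 we show that the appearance of $u$ is unavoidable, and we determine the minimax failure probability for $u=0$ up to a constant factor. Aden-Ali *et al.* [1] found particular one-inclusion learners whose confidence is no better than Markov's inequality gives. For data-dependent hierarchies, we find that this can be true of every learner. Section 6 applies the results to luckiness functions and to margins in data-dependent feature spaces.

Two further lines of work are related. Transductive bounds [4, 6] allow a prior to depend symmetrically on the training and test inputs together. They measure luck on the pooled sample, which for an arbitrary hierarchy need not be related to the luck observed on the training sample. In complexity theory, direct product decoding [15] recovers a function from a procedure that labels a whole tuple of inputs correctly with small probability. This is close to our case $d=k=0$ with a known input distribution.

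We write $[n]=\{1,\dots,n\}$, $\operatorname{avg}$ for an arithmetic mean, and $\mathrm{KL}$ for relative entropy in nats. All maps are assumed measurable. Computational cost is not considered.

## 2 Arbitrary Hierarchies

Examples $z_i=(x_i,y_i)$ are drawn independently from a distribution $P$ on $X\times\{0,1\}$. The learner receives $\boldsymbol z=(z_1,\dots,z_m)$, with inputs $\boldsymbol x=(x_1,\dots,x_m)$, and the unlabelled inputs $x_{m+1},\dots,x_{m+u}$. It returns a function $g:X\to[0,1]$, with error

$$\mathrm{er}_P(g)=E|g(x)-y|.$$

This is the misclassification probability when the label $1$ is predicted with probability $g(x)$. Thresholding $g$ at $1/2$ gives a deterministic classifier with at most twice the error.

**Definition 2.1** *A* hierarchy *assigns to each $\boldsymbol x\in X^m$ nonempty sets*

$$H_0(\boldsymbol x)\subseteq H_1(\boldsymbol x)\subseteq\cdots\subseteq\{0,1\}^m$$

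*with $\mathrm{VCdim}(H_d(\boldsymbol x))\le d$. We write $\mathrm{Er}_{\boldsymbol z}(h)=|\{i:h_i\ne y_i\}|$ and*

$$k_d(\boldsymbol z)=\min_{h\in H_d(\boldsymbol x)}\mathrm{Er}_{\boldsymbol z}(h).$$

The learner knows the map $\boldsymbol x\mapsto(H_d(\boldsymbol x))_d$. This map is defined for a single sample size, may depend on the order of the inputs, and may change completely when one input changes. Its dichotomies need not be defined away from the sample. Even when they have a natural extension, that extension may be useless.

**Example 2.2** Let $e_0,\dots,e_M$ be orthonormal, with $M\gg m^2$. Let $y$ be a fair coin, let $\omega$ be independent and uniform on $[M]$, and put $x=ae_0+e_\omega$, where $a=(1+y)/(3\sqrt m)$. With high probability both labels occur and the $\omega_i$ are distinct. The Gram matrix of the sample is then $I+\boldsymbol a\boldsymbol a^{T}$, so its first uncentred principal direction is $w=\sum_i a_ix_i$.

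With $A=\sum_ia_i^2<1$, we have $\langle w,x_i\rangle=a_i(1+A)$. Thus a threshold on this one feature classifies the sample perfectly. A new point with an unseen $\omega$ has $\langle w,x\rangle=aA$, which is below every training value. Every consistent threshold therefore has error close to $1/2$.

This shrinkage of principal component scores is known [18], and other biases caused by unsupervised preprocessing are studied in [20]. The next proposition gives a first indication that a different classifier can nevertheless exploit the luck.

**Proposition 2.3** *For each $\boldsymbol x\in X^m$ let $Q_{\boldsymbol x}$ be any distribution on $\{0,1\}^m$. Fix $0<\kappa<1$ and let*

$$V(\boldsymbol z)=E_{h\sim Q_{\boldsymbol x}}(1-\kappa)^{\mathrm{Er}_{\boldsymbol z}(h)}.$$

*A learner which knows the input distribution $P_X$ can return $g$ such that, with probability at least $1-\delta$,*

$$(1-\kappa\,\mathrm{er}_P(g))^m\ge\delta^2\,V(\boldsymbol z).$$

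**Proof:** Consider an auxiliary experiment in which $\boldsymbol x\sim P_X^m$, $h\sim Q_{\boldsymbol x}$, and each $y_i$ is obtained by flipping $h_i$ independently with probability $(1-\kappa)/(2-\kappa)$. With respect to $P_X^m$ times counting measure, $\boldsymbol z$ has density $V(\boldsymbol z)/(2-\kappa)^m$.

In this experiment, given $z_1,\dots,z_{i-1}$, let $a_i$ be the density of $x_i$ with respect to $P_X$, and let $g_i(x)$ be the probability that $h_i=1$ given also $x_i=x$. The chain rule gives

$$V(\boldsymbol z)=\prod_i a_i(x_i)\prod_i\bigl(1-\kappa|g_i(x_i)-y_i|\bigr).$$

Under the true distribution, each of

$$\prod_ia_i(x_i)\qquad\text{and}\qquad\prod_i\frac{1-\kappa|g_i(x_i)-y_i|}{1-\kappa\,\mathrm{er}_P(g_i)}$$

has mean one. By the Cauchy-Schwarz and Markov inequalities, their product is at most $\delta^{-2}$ with probability at least $1-\delta$. Take $g=\operatorname{avg}_ig_i$ and apply the inequality of arithmetic and geometric means. ∎

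This is Catoni's bound [6] for a fixed prior, with $\delta^2$ in place of $\delta$. The proof evaluates the prior on arbitrarily many fresh samples, and it counts dichotomies, which costs a logarithm for VC classes. We now remove both limitations.

## 3 Combining Leave-One-Out Rules

### 3.1 Deviations of Square Roots

It is convenient to compare the square roots of errors, because their fluctuations do not depend on the size of the error. Fix $t\ge2$ and put $\theta=\sqrt t$. For a random variable $\xi$ let

$$\|\xi\|_+=\left(E\,\xi_+^t\right)^{1/t},\qquad \xi_+=\max\{\xi,0\}.$$

This functional is monotone, subadditive and positively homogeneous.

**Lemma 3.1**

*(a) If $\Pr(\xi>s)\le2e^{-s^2}$ for all $s>0$, then $\|\xi\|_+\le\theta$.*

*(b) If $Ee^\xi\le1$, then $\|\xi\|_+\le t/e$.*

*(c) For finitely many nonnegative random variables $A_n,B_n$,*

$$\left\|\sqrt{\operatorname{avg}A_n}-\sqrt{\operatorname{avg}B_n}\right\|_+\le\max_n\left\|\sqrt{A_n}-\sqrt{B_n}\right\|_+.$$

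**Proof:** For (a), integrating the tail gives $E\xi_+^t\le2\Gamma(1+t/2)\le2(t/2)^{t/2}\le\theta^t$. For (b), use $\xi_+^t\le(t/e)^te^\xi$. For (c), let $\xi_n=(\sqrt{A_n}-\sqrt{B_n})_+$. By the triangle inequality the difference on the left is at most $(\operatorname{avg}\xi_n^2)^{1/2}$, whose $t$th power is at most $\operatorname{avg}\xi_n^t$. ∎

Call nonnegative random variables $(L,M)$ a *Poisson pair* if

$$E\exp\bigl(\lambda L-(e^\lambda-1)M\bigr)\le1\quad\text{for all }\lambda\in\mathbb R.$$

We need two standard examples, both resting on the inequality $e^{\lambda c}\le1+(e^\lambda-1)c$ for $c\in[0,1]$. In the first, $L$ is a sum of adapted $[0,1]$-valued variables and $M$ is the sum of their conditional means. In the second, $L$ is the sum of a sample drawn without replacement from numbers in $[0,1]$, and $M=EL$. Here we use Hoeffding's theorem [14, Theorem 4] that $Ee^{\lambda L}$ is no larger than for sampling with replacement.

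We also use the following consequence of Jensen's inequality:

$$E_\nu\xi\le\ln E_\pi e^\xi+\mathrm{KL}(\nu\|\pi).\tag{1}$$

**Lemma 3.2** *Let $(L,M)$ be a Poisson pair under $\pi$. For constants $b\ge0$ and $s>0$, each of the events*

$$\{\sqrt M\le b,\ \sqrt L\ge b+s\},\qquad\{\sqrt L\le b,\ \sqrt M\ge b+s\}$$

*has probability at most $e^{-s^2}$. If $M$ is constant, then $\|\sqrt L-\sqrt M\|_+\le\theta$, and for every distribution $\nu$,*

$$\sqrt M\le\sqrt{E_\nu L}+\sqrt{\mathrm{KL}(\nu\|\pi)}.\tag{2}$$

**Proof:** For $\alpha,\beta>0$ and $\lambda=\ln(\alpha/\beta)\ge1-\beta/\alpha$, we have

$$\lambda\alpha^2-(e^\lambda-1)\beta^2\ge(\alpha-\beta)^2.$$

The tail bounds follow from Markov's inequality with $(\alpha,\beta)=(b+s,b)$ and $(b,b+s)$ respectively. The norm bound follows from Lemma 3.1(a). For (2), take $\alpha^2=E_\nu L$ and $\beta^2=M$, and apply (1) to $\lambda L-(e^\lambda-1)M$. Zero values of $\alpha$ or $\beta$ are handled by taking limits. ∎

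The next lemma is the forward and backward martingale argument of Aden-Ali *et al.* [2], also used in [19], written on this scale.

**Lemma 3.3** *Let $\zeta_1,\dots,\zeta_N$ be exchangeable. For $n$ in a nonempty set $I\subseteq[N]$, let $c_n(\zeta_1,\dots,\zeta_{n-1};\zeta_n)\in[0,1]$ be symmetric in its first $n-1$ arguments. Put*

$$\mu_n=E[c_n\mid\zeta_1,\dots,\zeta_{n-1}],\qquad\bar\mu_n=\frac1n\sum_{i=1}^nc_n\bigl((\zeta_j)_{j\le n,\,j\ne i};\zeta_i\bigr).$$

*Then for every constant $b\ge0$,*

$$\left\|\sqrt{\operatorname{avg}_I\mu_n}-b\right\|_+\le3\left\|\sqrt{\operatorname{avg}_I\bar\mu_n}-b\right\|_++\frac{3\theta}{\sqrt{|I|}}.$$

**Proof:** Let $L$, $M$ and $\bar M$ be the sums over $I$ of $c_n$, $\mu_n$ and $\bar\mu_n$. Then $(L,M)$ is a Poisson pair.

Let $\mathcal G_n$ be generated by the multiset $\{\zeta_1,\dots,\zeta_n\}$ and by $\zeta_{n+1},\dots,\zeta_N$. These $\sigma$-fields grow as $n$ decreases, $c_n$ is $\mathcal G_{n-1}$-measurable, and $E[c_n\mid\mathcal G_n]=\bar\mu_n$. Hence $(L,\bar M)$ is also a Poisson pair.

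With $B=b\sqrt{|I|}$, two applications of Lemma 3.2 give

$$\Pr(\sqrt M>B+3s)\le\Pr(\sqrt{\bar M}>B+s)+2e^{-s^2}.$$

Integrating against $ts^{t-1}\,ds$ gives $\|\sqrt M-B\|_+^t\le3^t(\|\sqrt{\bar M}-B\|_+^t+\theta^t)$. Take $t$th roots and divide by $\sqrt{|I|}$. ∎

### 3.2 Rules on Random Subsets

Let $T$ be finite. For $v\in\{0,1\}^T$, write $v^i$ for $v$ with coordinate $i$ flipped.

**Definition 3.4** *A* leave-one-out rule *on $A\subseteq T$ assigns to each $v\in\{0,1\}^T$ and $i\in A$ a prediction $f(v,i)\in[0,1]$ with $f(v,i)=f(v^i,i)$. Its loss is*

$$\mathrm{loss}(f,v)=\sum_{i\in A}|f(v,i)-v_i|.$$

Note that each term of the loss is an affine function of the prediction.

**Theorem 3.5 (Mathiasen, Qian and Zhivotovskiy [19, Theorem 2])** *Let $F\subseteq\{0,1\}^A$ be nonempty with $\mathrm{VCdim}(F)\le d$, where $d\ge1$. Let $\rho(v)$ be the Hamming distance from $v_{|A}$ to $F$. There is a leave-one-out rule $f$ on $A$ such that, for all $v$,*

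$$\mathrm{loss}(f,v)\le\rho(v)+120\sqrt{d\rho(v)}+7202d\le\left(\sqrt{\rho(v)}+85\sqrt d\right)^2.$$

Every $m$-subsample of a pool of inputs will give us such a rule. Only a small fraction of these rules may be good, and which ones they are depends on the labels. The following lemma produces one rule which is almost as accurate everywhere as the good rules are on their own subsamples. Averaging over the rules that are defined at a point is familiar from the specialists of Freund *et al.* [9].

**Lemma 3.6** *Let $T\subseteq[N]$ and let $\pi$ be a distribution on a countable set of indices $a$. For each $a$, let $f_a$ be a leave-one-out rule on $A_a\subseteq T$, and let $q_a:\{0,1\}^T\to[\theta,\infty)$ satisfy, for all $v$ and $i\in T$,*

$$\mathrm{loss}(f_a,v)\le q_a(v)^2,\qquad|q_a(v)^2-q_a(v^i)^2|\le2.$$

*Suppose that under $\pi$ the set $A_a$ is distributed as the intersection of $T$ with a uniform $m$-subset of $[N]$. Then there is a leave-one-out rule $f$ on $T$ such that, for all $v$,*

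$$\sqrt{\frac mN\,\mathrm{loss}(f,v)}\le r(v)+3\theta,\qquad\text{where}\quad r(v)=-\frac1\theta\ln E_\pi e^{-\theta q_a(v)}.$$

**Proof:** Let $w_a(v,i)=\max\{e^{-\theta q_a(v)},e^{-\theta q_a(v^i)}\}$ and define

$$f(v,i)=\frac{E_\pi[1_{\{i\in A_a\}}w_a(v,i)f_a(v,i)]}{E_\pi[1_{\{i\in A_a\}}w_a(v,i)]}.$$

This does not depend on $v_i$.

Fix $v$, and write $q_a=q_a(v)$, $r=r(v)$ and $c_i=|f(v,i)-v_i|$. Let $\nu$ be the distribution $\nu(a)=\pi(a)e^{-\theta(q_a-r)}$. Since $q_a(v)-q_a(v^i)\le2/q_a$,

$$e^{-\theta q_a}\le w_a(v,i)\le e^{2\theta/q_a}e^{-\theta q_a}.$$

It follows that

$$c_i\,\nu\{a:i\in A_a\}\le E_\nu\left[e^{2\theta/q_a}1_{\{i\in A_a\}}|f_a(v,i)-v_i|\right].$$

Summing over $i$ and using $e^s\le1+2s$ on $[0,1]$, we obtain

$$E_\nu\sum_{i\in A_a}c_i\le E_\nu\left(q_ae^{\theta/q_a}\right)^2\le E_\nu(q_a+2\theta)^2.$$

Under $\pi$, the sum $\sum_{i\in A_a}c_i$ arises by sampling without replacement, with $c_i=0$ outside $T$. Its mean is $(m/N)\,\mathrm{loss}(f,v)$. Hence (2) gives

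$$\sqrt{\frac mN\,\mathrm{loss}(f,v)}\le\sqrt{E_\nu q_a^2}+2\theta+\sqrt{\mathrm{KL}(\nu\|\pi)}.\tag{3}$$

The relative entropy can be large, but only when the first term is correspondingly small. Let $\Delta=E_\nu(r-q_a)_+$. Then $\mathrm{KL}(\nu\|\pi)=\theta E_\nu(r-q_a)\le\theta\Delta$, so the last term of (3) is at most $(\theta+\Delta)/2$. On the other hand,

$$\sqrt{E_\nu\min\{q_a,r\}^2}\le\sqrt{r(r-\Delta)}\le r-\Delta/2,$$

and

$$E_\nu(q_a-r)_+^2\le\sup_{s\ge0}s^2e^{-\theta s}\le\theta^{-2}.$$

The first term of (3) is therefore at most $r-\Delta/2+1/\theta$. The terms in $\Delta$ cancel, and $1/\theta\le\theta/2$ completes the proof. ∎

## 4 Structural Risk Minimisation with Unlabelled Examples

We first label the unlabelled examples, and then extend the labelling to new points.

Take a pool of inputs $x_1,\dots,x_N$ with $m<N\le2m$, and a set $T\subseteq[N]$. We apply Lemma 3.6 with indices $a=(\sigma,l)$. Under $\pi$, the map $\sigma$ is a uniform injection $[m]\to[N]$, and independently $l\ge0$ is an integer chosen with probability $2^{-l-1}$. Write $\boldsymbol x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(m)})$ and put

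$$A_a=T\cap\sigma([m]),\qquad\rho_a(v)=\min_{h\in H_{4^l}(\boldsymbol x_\sigma)}\left|\{i:\sigma(i)\in T,\ h_i\ne v_{\sigma(i)}\}\right|.$$

Let $f_a$ be the rule of Theorem 3.5 for the restriction of $H_{4^l}(\boldsymbol x_\sigma)$ to $A_a$ (the empty rule if $A_a$ is empty). Set

$$s_l=85\cdot2^l+\theta,\qquad q_a=\sqrt{\rho_a+s_l^2}+s_l.$$

Then $q_a\ge\theta$ and $\mathrm{loss}(f_a,v)\le q_a(v)^2$. A flip changes $\rho_a$ by at most one, and the derivative of $q_a^2$ with respect to $\rho_a$ lies in $[1,2]$. So the lemma applies and gives a rule $f^T$.

The bound $r(v)$ is unchanged when the pool is renumbered, and $T$ and $v$ with it. By averaging over the $N!$ renumberings, we may assume that the predictions of $f^T$ are unchanged as well.

Let $I=\{n:m/2<n\le m\}$. For $n\in I$ and $i\ge n$, let $G_{N,n}(i)$ be the prediction at $i$ of the rule $f^T$ with $T=[n-1]\cup\{i\}$, given the labels $y_1,\dots,y_{n-1}$. For $i>m$ put

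$$G_N(i)=\operatorname{avg}_{n\in I}G_{N,n}(i).$$

We measure the unluckiness of a labelled sample by

$$U(\boldsymbol z)=\min_{l\ge0}\left(\sqrt{k_{4^l}(\boldsymbol z)}+342\cdot2^l\right).$$

**Proposition 4.1** *Let $1\le j\le m$ and $N=m+j$, and let $\mathcal E_j=\operatorname{avg}_{m<i\le N}|G_N(i)-y_i|$. Then*

$$\left\|\sqrt{\mathcal E_j}-\frac{U(\boldsymbol z)}{\sqrt m}\right\|_+\le\frac{43\theta}{\sqrt j}.$$

**Proof:** Generate the examples by drawing a labelled pool $\boldsymbol w=(w_1,\dots,w_N)$ and presenting it in an independent uniform order $\zeta_1,\dots,\zeta_N$, so that $z_n=w_{\zeta_n}$. It suffices to prove the bound conditionally on $\boldsymbol w$. Since the rules do not depend on the numbering, we index the pool as in $\boldsymbol w$.

We compare both $\mathcal E_j$ and $U(\boldsymbol z)$ with the constant

$$\beta=-\frac2\theta\ln E_\sigma e^{-\theta U(\boldsymbol w_\sigma)/2}.$$

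The sample $\boldsymbol z$ is distributed as $\boldsymbol w_\sigma$ for uniform $\sigma$, so $Ee^{\theta(\beta-U(\boldsymbol z))/2}=1$. By Lemma 3.1(b),

$$\|\beta-U(\boldsymbol z)\|_+\le\theta.\tag{4}$$

Let $\tau$ be the distribution on injections proportional to $e^{-\theta U(\boldsymbol w_\sigma)/2}$, and let $K$ be its relative entropy with respect to the uniform distribution. Let $l(\sigma)$ attain the minimum in $U(\boldsymbol w_\sigma)$, and put $k_\sigma=k_{4^{l(\sigma)}}(\boldsymbol w_\sigma)$. The definition of $\tau$ gives

$$\beta=E_\tau\left[\sqrt{k_\sigma}+342\cdot2^{l(\sigma)}\right]+\frac{2K}\theta.\tag{5}$$

Fix $n\in I$. Let $T=\{\zeta_1,\dots,\zeta_n\}$, let $v$ be its true labelling, and put $\bar\mu_n=\mathrm{loss}(f^T,v)/n$. Under $\tau$, the law of $(\sigma,l(\sigma))$ has relative entropy

$$K+E_\tau(l(\sigma)+1)\ln2\le K+E_\tau2^{l(\sigma)}$$

with respect to $\pi$. Applying (1) to $-\theta q_a$, and using $q_a\le\sqrt{\rho_a}+2s_l$, we get

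$$r(v)\le E_\tau\left[\sqrt{\rho_{\sigma,l(\sigma)}(v)}+171\cdot2^{l(\sigma)}\right]+2\theta+\frac K\theta.$$

For each $\sigma$, fix a dichotomy attaining $k_\sigma$. Then $\rho_{\sigma,l(\sigma)}(v)$ is at most the number of its $k_\sigma$ errors that fall in the uniform $n$-subset $T$. By Lemma 3.2, and because $\tau$ does not depend on $T$,

$$E_\tau\sqrt{\rho_{\sigma,l(\sigma)}(v)}\le\sqrt{n/N}\;E_\tau\sqrt{k_\sigma}+\xi,\qquad\text{where }\xi\ge0,\ \|\xi\|_+\le\theta.$$

Substitute these estimates in Lemma 3.6, multiply by $\sqrt{N/n}\le2$, and use (5). The result is $\sqrt{m\bar\mu_n}\le\beta+10\theta+2\xi$, and so

$$\left\|\sqrt{\bar\mu_n}-\beta/\sqrt m\right\|_+\le12\theta/\sqrt m.$$

Now apply Lemma 3.3, with $c_n$ the error of $f^T$ at $\zeta_n$. Its conditional mean $\mu_n$ is the average error of $G_{N,n}$ over the $N-n+1$ points not among the first $n-1$. Since $|I|\ge m/2$, Lemmas 3.1(c) and 3.3 give

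$$\left\|\sqrt{\operatorname{avg}_I\mu_n}-\beta/\sqrt m\right\|_+\le(36+3\sqrt2)\,\theta/\sqrt m\le41\theta/\sqrt m.\tag{6}$$

Finally, given $\zeta_1,\dots,\zeta_{n-1}$, the errors of $G_{N,n}$ on the remaining points are fixed, and the last $j$ points form a uniform $j$-subset of them. Applying Lemma 3.2 for each $n$, and then Lemma 3.1(c), gives

$$\left\|\sqrt{\mathcal E_j}-\sqrt{\operatorname{avg}_I\mu_n}\right\|_+\le\theta/\sqrt j.\tag{7}$$

The proposition follows from (4), (6), (7) and $j\le m$. ∎

**Theorem 4.2** *Let $1\le u\le m$, $0<\delta<1$ and $t=\max\{2,\ln(1/\delta)\}$. For every hierarchy there is a learner, using $m$ labelled and $u$ unlabelled examples, with the following property. For every $P$, with probability at least $1-\delta$, its output satisfies*

$$\sqrt{\mathrm{er}_P(g)}\le\sqrt{\frac{k_d(\boldsymbol z)}m}+800\left(\sqrt{\frac dm}+\sqrt{\frac tu}\right)$$

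*simultaneously for all $d\ge0$.*

**Proof:** Let $J=\{j:u/2<j\le u\}$. For $j\in J$, let $g_j(x)$ be the value of $G_{m+j}(m+j)$ when $x$ is put in place of $x_{m+j}$. The learner returns $g=\operatorname{avg}_Jg_j$, which uses no labels beyond $y_1,\dots,y_m$.

Condition on $\boldsymbol z$ and apply Lemma 3.3 to $z_{m+1},\dots,z_{m+u}$, with

$$c_j=|g_j(x_{m+j})-y_{m+j}|,\qquad b=U(\boldsymbol z)/\sqrt m.$$

Invariance under renumbering shows that $c_j$ has the required symmetry and that $\bar\mu_j=\mathcal E_j$. Independence gives $\mu_j=\mathrm{er}_P(g_j)$. By Minkowski's inequality, the conclusion of the lemma still holds when the conditioning is removed. Lemma 3.1(c) and Proposition 4.1 then yield

$$\left\|\sqrt{\mathrm{er}_P(g)}-\frac{U(\boldsymbol z)}{\sqrt m}\right\|_+\le(3\cdot43+3)\,\theta\sqrt{\frac2u}\le\frac{187\theta}{\sqrt u}.$$

By Markov's inequality for the $t$th moment, with probability at least $1-e^{-t}\ge1-\delta$,

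$$\sqrt{\mathrm{er}_P(g)}\le U(\boldsymbol z)/\sqrt m+509\theta/\sqrt u.$$

For any $d$, the least $l\ge 0$ with $4^l\ge d$ has $2^l\le2\sqrt d+1$. Hence $U(\boldsymbol z)\le\sqrt{k_d(\boldsymbol z)}+684\sqrt d+342$. Since $342/\sqrt m\le242\theta/\sqrt u$, the stated bound holds. ∎

Squaring gives the bound in the introduction. No prior weights on $d$ or on the number of errors are needed. For $u=m$ the order of the excess error cannot be improved even for a fixed class, by the classical lower bounds collected in [19, Section 1].

## 5 The Need for Unlabelled Examples

Theorem 4.2 charges the dimension to the labelled sample and the confidence to the unlabelled one. We now show that this division is inherent in the problem. It is enough to consider samples that are fitted without error.

**Definition 5.1** *Let*

$$\delta^*(m,u,d,\epsilon)=\sup_{X,\ \text{hierarchy}}\ \inf_{\text{learner}}\ \sup_P\ \Pr\{k_d(\boldsymbol z)=0\text{ and }\mathrm{er}_P(g)>\epsilon\},$$

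*where the learner, which may be randomised, receives $m$ labelled and $u$ unlabelled examples.*

### 5.1 Learning with None

When $u=0$, the test point itself provides one spare input. This is enough for a bound in expectation.

**Theorem 5.2** *For all $m\ge1$, $d\ge0$ and $\epsilon>0$,*

$$\delta^*(m,0,d,\epsilon)\le\frac{4(d+1)}{\epsilon(m+1)}.$$

**Proof:** For $\boldsymbol w\in X^{m+1}$, define a graph on $\{0,1\}^{m+1}$ by joining $v$ to $v^i$ whenever $v_{-i}\in H_d(\boldsymbol w_{-i})$. Here the subscript $-i$ deletes coordinate $i$. Although the $m+1$ classes involved are unrelated, we claim that each connected component has VC dimension less than $4D$, where $D=d+1$.

Suppose that a component shatters a set $J$ of $r\ge D$ coordinates. Its projection on $J$ is a connected graph on $2^r$ vertices. A projected edge in direction $i\in J$ is determined by the restriction to $J\setminus\{i\}$ of a member of $H_d(\boldsymbol w_{-i})$. Counting these edges by Sauer's lemma gives

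$$2^r\le1+r\sum_{j=0}^d\binom{r-1}j=1+\sum_{j=1}^Dj\binom rj\le D\left(\frac{er}D\right)^D.$$

Hence $2^{r/D}\le e^{1+1/e}\,r/D<4r/D$, which forces $r<4D$.

Haussler, Littlestone and Warmuth [12] showed that the cube edges within a class of VC dimension $r$ can be oriented with all out-degrees at most $r$. We may therefore orient our graph with all out-degrees at most $4D$.

Given a sample with $k_d(\boldsymbol z)=0$ and a test point $x$, insert $x$ in position $i$. The two possible labels of $x$ determine an edge, and we let $g_i(x)$ be the label at its head. If $k_d(\boldsymbol z)>0$, put $g_i=0$. The learner returns $g=\operatorname{avg}_{i\in[m+1]}g_i$.

Draw $m+1$ independent examples with inputs $\boldsymbol w$ and labels $v$. The probability that $v$ has an outgoing edge in direction $i$ is exactly $E[1_{\{k_d(\boldsymbol z)=0\}}\mathrm{er}_P(g_i)]$. Summing over $i$ gives

$$E[1_{\{k_d(\boldsymbol z)=0\}}\mathrm{er}_P(g)]\le\frac{4D}{m+1},$$

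and Markov's inequality completes the proof. ∎

### 5.2 A Lower Bound

We now construct inputs which carry shares of the labels. Certain $m$-samples can decode almost all of their own labels, but learn nothing about most other points of a region of probability $4\epsilon$. The construction ensures that unlabelled examples are of no help unless one of them lands in that region. We use the additive secret sharing scheme of Ito, Saito and Nishizeki [16]. Secret sharing was used for a different impossibility result in learning by Jafar, Asilis and Dughmi [17].

**Theorem 5.3** *If $u,d\ge0$ and $4(d+1)/m\le\epsilon\le1/8$, then*

$$\delta^*(m,u,d,\epsilon)\ge\frac1{3500}\cdot\frac{d+1}{\epsilon m}\cdot\frac{e^{-6\epsilon u}}{\min\{u+1,\sqrt{\epsilon m}\}}.$$

*This remains true if $X$ is finite, the labels are a function of the inputs, and $|H_d(\boldsymbol x)|\le2^d$.*

**Proof:** Let $B$ and $B'$ be disjoint sets of $M$ *names* each, where $M$ will tend to infinity. A random name is uniform on $B$ with probability $4\epsilon$, and is uniform on $B'$ otherwise.

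Among $m$ random names, the number in $B$ is binomial with mean $\mu=4\epsilon m\ge16(d+1)$. By Chebyshev's inequality it lies within $2\sqrt\mu$ of $\mu$ with probability at least $3/4$. This range contains at most $9\sqrt{\epsilon m}$ integers $n$, all satisfying $8(d+1)\le n\le6\epsilon m$. Divide them into residue classes modulo $u+2$, and let $\mathcal N$ be the most probable class. Its probability is at least

$$\frac1{12\min\{u+1,\sqrt{\epsilon m}\}}.\tag{8}$$

*The hierarchy.* For each $n\in\mathcal N$, declare each $(n-d)$-subset of $B$ to be a *core*, independently with probability

$$p_n=\frac1{4\binom n{d+1}}.$$

Call a set $S$ of $m$ names *authorised* if $n=|S\cap B|$ belongs to $\mathcal N$ and $S$ contains a core of size $n-d$. Let $K(S)$ be the first such core in some fixed order.

An input consists of a name $\omega$ together with a *share* $s_{S,\omega}\in\{0,1\}^{K(S)}$ for every authorised $S$ containing $\omega$. Let $X$ be the set of all such inputs.

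Suppose that the names in $\boldsymbol x$ form an authorised set $S$. Then $H_d(\boldsymbol x)$ consists of the $2^d$ dichotomies which are zero on $S\cap B'$, agree on $K(S)$ with $\sum_{\omega\in S}s_{S,\omega}$ modulo 2, and are arbitrary on the other $d$ points. For all other $\boldsymbol x$, the class $H_d(\boldsymbol x)$ contains just the zero dichotomy. Classes of higher index equal $H_d(\boldsymbol x)$, and those of lower index consist of one fixed member of it.

*The distribution.* Give the names in $B$ independent fair labels $y(\omega)$, and give those in $B'$ the label zero. Independently for each authorised $S$, choose its $m$ shares uniformly subject to their sum being $y_{|K(S)}$. This determines an input $x(\omega)$ for each name. Let $P$ be the law of $(x(\omega),y(\omega))$ for a random name $\omega$.

Suppose that a learner has been chosen for each family of cores. It suffices to bound its failure probability from below, on average over the cores, labels and shares.

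*A lucky sample.* Let $\mathcal A$ be the event that the $m+u$ names drawn are distinct, the set $S$ of the first $m$ has $n=|S\cap B|\in\mathcal N$, and the last $u$ all lie in $B'$. As $M\to\infty$, the limiting probability of $\mathcal A$ is at least (8) multiplied by $(1-4\epsilon)^u\ge e^{-6\epsilon u}$.

Fix names for which $\mathcal A$ holds. Over the choice of cores, $S$ is authorised with probability

$$1-(1-p_n)^{\binom nd}\ge\frac12\,p_n\binom nd=\frac{d+1}{8(n-d)}\ge\frac{d+1}{48\epsilon m}.\tag{9}$$

Condition also on this event. Then $k_d(\boldsymbol z)=0$.

*A large error.* Call $\omega\in B\setminus S$ *exposed* if $\omega\in K(S')$ for some authorised set $S'$ formed from $\omega$ and the $m+u$ names drawn. Such a set omits $u+1$ of these names, so $n-u\le|S'\cap B|\le n+1$. The spacing of $\mathcal N$ forces $|S'\cap B|=n$.

Thus $K(S')$ is one of the $\binom n{d+1}$ sets consisting of $\omega$ and $n-d-1$ names from $S\cap B$. None of these is a subset of $S$, so the conditioning does not affect whether they are cores. Hence $\omega$ is exposed with conditional probability at most $p_n\binom n{d+1}=1/4$.

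Now fix the cores, and suppose that $\omega$ is not exposed. Consider the learner's data together with $x(\omega)$. For each authorised $S'$ there are two possibilities. If some share is missing, the visible shares are uniform whatever the labels. If all shares are visible, their law depends only on $y_{|K(S')}$, and $\omega\notin K(S')$. Therefore $g(x(\omega))$ is independent of $y(\omega)$, and the expected error at $\omega$ is $1/2$.

Let $Z\in[0,1]$ be the average error of $g$ over $B$. Given $\mathcal A$ and that $S$ is authorised, we have shown that $EZ\ge\frac38(1-m/M)$. It follows that $Z>1/4$ with conditional probability at least $1/6-o(1)$, and in that case $\mathrm{er}_P(g)\ge4\epsilon Z>\epsilon$.

Multiply the probabilities and let $M\to\infty$. Since $12\cdot48\cdot6<3500$, the bound follows. ∎

**Corollary 5.4** *There are absolute constants $c,C>0$ such that, whenever $C(d+1)/m\le\epsilon\le1/8$ and $0\le u\le m$,*

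$$c\,\frac{d+1}{\epsilon m}\le\delta^*(m,0,d,\epsilon)\le C\,\frac{d+1}{\epsilon m}$$

*and*

$$c\left(\epsilon u+\ln\frac{\epsilon m}{d+1}\right)\le\ln\frac1{\delta^*(m,u,d,\epsilon)}\le C\bigl(\epsilon u+\ln(\epsilon m)\bigr).$$

**Proof:** The first line and the last inequality follow directly from Theorems 5.2 and 5.3. Since unlabelled examples can be ignored, Theorem 5.2 also gives, for $C\ge16$,

$$\ln\frac1{\delta^*}\ge\frac12\ln\frac{\epsilon m}{d+1}\ge1.$$

Let $t=\epsilon u/1600^2$ and take $C\ge1600^2$. If $t\ge2$, Theorem 4.2 gives $\ln(1/\delta^*)\ge t$. If $t<2$, the last display gives $\ln(1/\delta^*)\ge t/2$. Averaging the two lower bounds proves the remaining inequality. ∎

The bounds in the second line agree up to an absolute constant factor whenever $\epsilon m\ge(d+1)^2$ or $\epsilon u\ge\ln(d+1)$. In particular, they agree throughout the range when $d$ is fixed.

To see how many unlabelled examples the classical bound requires, take $d=0$ and $A\ge1$, and suppose that error $\epsilon=A\ln(1/\delta)/m\le1/8$ is guaranteed with confidence $1-\delta$. For $\delta\le e^{-4}$, Theorem 5.3 gives

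$$\ln\frac1\delta\le\frac{6Au}m\ln\frac1\delta+\frac32\ln\left(A\ln\frac1\delta\right)+9.$$

Once $\delta$ is below a constant depending only on $A$, this forces $u\ge m/(12A)$. So linearly many unlabelled examples are needed even when the class is a single dichotomy, which has guessed all $m$ labels correctly from the inputs alone.

## 6 Examples

In the constructions below, any empty classes at the bottom of a hierarchy are replaced by one fixed member of the first nonempty class.

### First Example

Let $H$ be a class of $\{0,1\}$-valued functions and let $L:X^m\times H\to\mathbb R^+$ be any luckiness function. As in [22], the *level* $\ell(\boldsymbol x,h)$ is the number of dichotomies of $\boldsymbol x$ realised by hypotheses at least as lucky as $h$.

**Corollary 6.1** *For every luckiness function and every $0<\delta<1$, there is a learner using $m$ labelled and $m$ unlabelled examples such that, for every $P$, with probability at least $1-\delta$, all $h\in H$ satisfy*

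$$\sqrt{\mathrm{er}_P(g)}\le\sqrt{\frac{\mathrm{Er}_{\boldsymbol z}(h)}m}+C\sqrt{\frac{\ln\ell(\boldsymbol x,h)+\ln(2/\delta)}m},$$

*where $C$ is an absolute constant.*

**Proof:** Let $H_d(\boldsymbol x)=\{h(\boldsymbol x):\ell(\boldsymbol x,h)\le2^d\}$. For each dichotomy in this set, choose a representative of level at most $2^d$. The least lucky representative has level at least $|H_d(\boldsymbol x)|$, so $|H_d(\boldsymbol x)|\le2^d$. Apply Theorem 4.2 with $d=\lceil\log_2\ell(\boldsymbol x,h)\rceil$. ∎

Compared with Theorem 5.5 of [22], the corollary needs no smoothness, allows training errors, and uses the level actually observed in place of a bound on the level of a double sample. The earlier theorem, on the other hand, applies to $h$ itself and uses no unlabelled data.

The hierarchy in Theorem 5.3 comes from a luckiness function on the class of all functions, namely the indicator of $h(\boldsymbol x)\in H_d(\boldsymbol x)$. The corollary is therefore false without unlabelled examples.

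### Second Example

Let any procedure map the training inputs jointly to vectors $\phi_1,\dots,\phi_m$ in a Hilbert space, and let $R=\max_i\|\phi_i\|>0$. It might fit a kernel, embed a neighbourhood graph or train an autoencoder.

For $1\le d<m$, let $H_d(\boldsymbol x)$ contain the dichotomies realised by hyperplanes through the origin with margin at least $R/\sqrt d$. For $d\ge m$, let it contain all dichotomies. The usual argument bounds the VC dimension. If $r$ points are shattered with this margin, then every signed sum of their vectors has norm at least $rR/\sqrt d$, while some signed sum has norm at most $R\sqrt r$. Hence $r\le d$.

With $u=m$, Theorem 4.2 shows that an observed margin $\gamma$ certifies the error bound

$$O\left(\frac{R^2/\gamma^2+\ln(1/\delta)}m\right).$$

This is the order of the sharp bound for the maximal margin hyperplane with a fixed kernel [11]. It thus remains attainable however the kernel was fitted to the inputs.

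Similarly, hyperplanes in the first $r$ principal components of the sample give $d=r+1$, with no assumption on the spectrum. Example 2.2 shows that the change of classifier is needed here.

### Third Example

A learner without unlabelled data can apply Theorem 4.2 to the first half of its sample, treating the second half as unlabelled. The bound then refers to the luck of the first half. In the consistent case this costs only a constant factor, provided that luck cannot decrease on passing to a subsample.

For instance, take $H_d(\boldsymbol x)=H_{|\boldsymbol x}$ when $d\ge\mathrm{VCdim}(H_{|\boldsymbol x})$. For targets in $H$ we obtain

$$\mathrm{er}_P(g)=O\left(\frac{\mathrm{VCdim}(H_{|\boldsymbol x})+\ln(2/\delta)}m\right).$$

This is the bound of Corollary 6.9 of [22] without its logarithmic factor, for a different learner. Inherited luck of this kind is also what partial concept classes describe [2, 3], which explains why no unlabelled examples are needed in that theory.

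## 7 Conclusions

A hierarchy may be chosen in any way after the training inputs have been seen, and the optimal bound for a fixed class remains attainable. The price is an unlabelled sample of size proportional to the labelled one. With fewer unlabelled examples the confidence deteriorates, and with none it can be no better than Markov's inequality gives. Conditions such as probable smoothness therefore serve two purposes: they allow the lucky hypothesis itself to be used, and they take the place of the unlabelled sample.

Some questions remain. For growing $d$, the bounds on $\ln(1/\delta^*)$ in Corollary 5.4 leave an additive gap of order $\ln(d+1)$. Our lower bound concerns samples fitted without error, and we do not know whether the term $\sqrt{(k/m)\ln(1/\delta)/u}$ is necessary when $u\ll m$. Finally, our learner evaluates the hierarchy on exponentially many subsamples, and it would be useful to have an efficient version for hierarchies such as those of the second example.
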